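\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\erf}{erf}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{Recovery Without a Dual Certificate:\\ The Semidefinite Relaxation for a Sparse Vector\\ Planted in a Random Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparsest element of a subspace $W\subset\R^n$ can be sought by minimizing the entrywise $\ell_1$ norm over trace-one positive-semidefinite matrices with range in $W$. When $W$ is spanned by a sparse unit vector $x_0$ and $k$ Gaussian vectors, this relaxation has been regarded as failing beyond about $n/\sqrt k$ nonzero entries. We show that dual certificates stop existing there, but that recovery is possible far beyond. For $\log n\ll k\ll n$ and $o(n)$ nonzero entries, the sharp threshold for $x_0x_0^t$ to be a minimizer is $\|x_0\|_1^2=\sqrt{2/\pi}\,n/\sqrt k$. Next, let $x_0$ be fixed with $s$ nonzero entries of equal magnitude, where $s$ lies above $n/\sqrt k$ and below $n^2/k^2$ by polylogarithmic factors. With high probability, every minimizer is then proportional to the projector onto $W$, plus a spike of size about $((n/s)^2-9)/(6k)$ along $x_0$, plus an error that we bound in operator norm. If $s/n$ stays below a constant less than $1/3$, the leading eigenvector converges to $\pm x_0$. A corresponding result holds for Bernoulli--Gaussian vectors. The basic relaxation therefore handles linear sparsity for $\mathrm{polylog}\,n\le k\le\sqrt n/\mathrm{polylog}\,n$. Up to logarithms, the upper limit is the one conjectured for all polynomial-time algorithms in the Bernoulli--Gaussian model.
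\end{abstract}

\section{Introduction}

We study the semidefinite program
\begin{align}
\min\|X\|_1\ \text{ subject to }\ X\succeq0,\ \range(X)\subset W,\ \tr X=1, \label{sdp}
\end{align}
where $\|X\|_1=\sum_{i,j}|X_{ij}|$. It is the lifted form of minimizing $\|x\|_1$ over the unit vectors of $W$. We work in the planted model
\[
W=\Span\{x_0\}+V,\qquad V=\range(G),
\]
where $x_0\in\R^n$ is a unit vector and $G$ is an $n\times k$ matrix of independent standard Gaussians. Write $X_0=x_0x_0^t$. The estimate of $x_0$ is a leading eigenvector of a minimizer.

Program \eqref{sdp} is the principal example in Hand's study of dual certificates \cite{H}. If the range constraint is written as $\<X,zz^t\>=0$ for $z\in W^\perp$, a certificate at $X_0$ generally does not exist. After the implied measurements $Xz=0$ are added, a certificate exists exactly when $X_0$ is a minimizer. Two questions remain. For which $x_0$ does the completed program have a certificate? When it has none, has the program failed?

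We answer the first question with a sharp constant. The answer to the second is no. For $k$ up to nearly $\sqrt n$, the leading eigenvector recovers vectors with on the order of $\sqrt k$ times more nonzero entries than a certificate allows. It does so although the minimizer has the largest possible rank and nearly equal nonzero eigenvalues.

\subsection{Earlier Work on the Sparsest Element Problem}

The problem arose in dictionary learning \cite{SWW}. Let $s$ be the number of nonzero entries of $x_0$, and ignore logarithmic factors. Linear programming succeeds up to $s\approx n/\sqrt k$ \cite{DH}, and a semidefinite method of d'Orsi, Kothari, Novikov and Steurer works at the same scale \cite{dKNS}. Qu, Sun and Wright \cite{QSW} report that \eqref{sdp} also breaks down there. They reach linear sparsity by a nonconvex method, for $k$ up to $n^{1/4}$.

Barak, Kelner and Steurer \cite{BKS} passed this scale with a sum-of-squares relaxation based on fourth moments. It succeeds for $s$ up to a constant times $\min(n,n^2/k^2)$. Hopkins, Schramm, Shi and Steurer \cite{HSSS} gave a spectral method for $k$ up to $\sqrt n$. Mao and Wein \cite{MW} extended it to $s\approx\min(n,n^{3/2}/k)$, and gave low-degree evidence that no polynomial-time algorithm does better for Bernoulli--Gaussian vectors. Sum-of-squares certificates of higher degree nearly attain that range \cite{DHPT}.

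The $\ell_1$ lifting itself goes back to sparse principal component analysis \cite{AEJL}. There it stops being tight at about the same sparsity at which simple thresholding stops working \cite{KNV}. To our knowledge, no recovery guarantee for \eqref{sdp} beyond the scale $n/\sqrt k$ was known.

\subsection{Main Results}

Throughout, $c=\sqrt{2/\pi}$ and $P$ is the orthogonal projector onto $W$.

\subsubsection{The threshold for dual certificates}

\begin{theorem}\label{thm:tight}
For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $k\le c_\delta n$, the following holds with probability at least $1-O(ne^{-c_\delta k})$ for all unit vectors $x_0$ with at most $c_\delta n$ nonzero entries.
\begin{enumerate}
\item[(a)] If $\|x_0\|_1^2\le(1-\delta)\,cn/\sqrt k$, then $X_0$ is the unique minimizer of \eqref{sdp}.
\item[(b)] If $\|x_0\|_1^2\ge(1+\delta)\,cn/\sqrt k$, then $X_0$ is not a minimizer.
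\end{enumerate}
Part (b) does not need the bound on the support.
\end{theorem}

By Theorems 1 and 4 of \cite{H}, the completed program has a dual certificate at $X_0$ in case (a) and none in case (b).

\subsubsection{The minimizer beyond the threshold}

Let $\kappa=n\|x_0\|_4^4$. A typical random unit vector has $\kappa\approx3$, and a vector with $s$ nonzero entries of equal magnitude has $\kappa=n/s$. Our main theorem is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all large $n$. Fix a unit vector $x_0$ and a number $L\ge n\|x_0\|_\infty^2$, and suppose that
\begin{align}
k^2/n\le L\le\sqrt k/\log^Cn. \label{hyp}
\end{align}
There is a deterministic number
\begin{align}
\lambda=\frac{\kappa^2-9}{6k}+O\Big(\frac{L^4}{k^2}\Big) \label{lambda}
\end{align}
such that, with probability at least $1-1/n$, every minimizer $\hat X$ of \eqref{sdp} satisfies the operator norm bound
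\begin{align}
\big\|(k+1+\lambda)\hat X-P-\lambda X_0\big\|\le\frac{L^{3/2}\log^Cn}{\sqrt n}. \label{structure}
\end{align}
\end{theorem}

Under \eqref{hyp}, both $\lambda$ and the right side of \eqref{structure} tend to zero. Thus $\hat X$ has rank $k+1$, and $\<\hat X,X_0\>=(1+o(1))/k$. The spike can nevertheless be much larger than the error.

\subsubsection{Recovery by the leading eigenvector}

\begin{corollary}\label{cor}
There are absolute constants $C',c'>0$ with the following property. Fix $\delta>0$, let $n$ be large, and let $x_0$ be a fixed unit vector with
\[
\kappa\ge3+\delta,\qquad n\|x_0\|_\infty^2\le\kappa\log^2n,\qquad \frac{k^2\log^{C'}n}{n}\le\kappa\le\frac{\sqrt k}{\log^{C'}n}.
\]
With probability at least $1-2/n$, the leading unit eigenvector $\hat x$ of every minimizer of \eqref{sdp} satisfies $\min_\pm\|\hat x\pm x_0\|_2=O_\delta(1/\log n)$. If $x_0$ also has at most $c'n$ nonzero entries, then the unique solution of
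\begin{align}
\min\|x\|_1\ \text{ subject to }\ x\in W,\ \<x,\hat x\>=1 \label{lp}
\end{align}
is a multiple of $x_0$.
\end{corollary}

For $s$ nonzero entries of equal magnitude, the hypotheses read
\[
\frac{n\log^{C'}n}{\sqrt k}\le s\le\min\Big(\frac n{3+\delta},\ \frac{n^2}{k^2\log^{C'}n}\Big).
\]
A normalized Bernoulli--Gaussian vector of fixed density $\vartheta\in(0,1)$ has $\kappa=3/\vartheta+o(1)$ and $n\|x_0\|_\infty^2=O(\log n)$ with probability tending to one. If it is independent of $G$, it is therefore estimated consistently whenever $\mathrm{polylog}\,n\le k\le\sqrt n/\mathrm{polylog}\,n$.

\subsection{Discussion}

Nonexistence of a dual certificate is a standard way to prove that a relaxation fails. For \eqref{sdp}, that test underestimates the recoverable sparsity by a factor as large as $n^{1/4}$, up to logarithms. The program uses only a second-moment matrix. Yet it reaches the upper sparsity limit of the fourth-moment relaxation of \cite{BKS}, up to logarithms.

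Other relaxations are known to be useful without being tight, because their solutions are close to the planted matrix \cite{GV}. Here the solution is nearly orthogonal to the planted matrix. The information lies in a relative eigenvalue gap that is of order $1/k$ at linear sparsity.

The main difficulty is to control a nonsmooth objective at that precision. Its subgradient contains $n^2$ dependent signs, and we need estimates that are uniform over about $k^2$ parameters. We split the sign function into low and high frequencies. The high-frequency terms in one row have moments like those of independent variables, up to order nearly $k$, and this gives the required tails. The underlying principle is classical for lacunary series \cite{SZ}. We also use the Hermite splitting of kernel matrices \cite{CS,FM}, and the convexity argument familiar from least absolute deviation regression \cite{Pol}. The rounding step \eqref{lp} is that of \cite{BKS,QSW}.

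The results have three limitations. They leave a window of polylogarithmic width just above the threshold of Theorem \ref{thm:tight}. Theorem \ref{thm:main} concerns a fixed $x_0$, whereas Theorem \ref{thm:tight} is uniform. Finally, for $k\gg\sqrt n$ our range is smaller than that of the spectral method in \cite{MW}, so we do not enlarge the set of instances known to be tractable. We conjecture that the leading eigenvector of \eqref{sdp} attains that range too.

\subsection{Organization of this paper}

Section \ref{sec:tight} proves Theorem \ref{thm:tight}. Section \ref{sec:main} derives Theorem \ref{thm:main} and Corollary \ref{cor} from two estimates on the subgradient. Those estimates are proved in Section \ref{sec:lemmas}.

\subsection{Notation}

We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $A^{\circ m}$ for an entrywise power. The diagonal part of $A$ is $\Diag(A)$. The projector onto $V$ is $P_V$, and $\cW$ is the space of symmetric matrices with range in $W$.

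Let $g_i$ be the rows of $G$, let $\sigma_i=|g_i|/\sqrt k$, and let $\xi=\sqrt n\,x_0$. The matrix $B=(\xi,G)$ has rows $b_i=(\xi_i,g_i)$, whose coordinates are numbered $0,\dots,k$. We identify $\R^k$ with the last $k$ coordinates. Put
\[
\eps=L/\sqrt k,\qquad \eta=\sqrt{k/n},\qquad \rho=\sqrt{Lk/n}.
\]
Then $\eps\rho=L^{3/2}/\sqrt n$. Since $L\ge1$, hypothesis \eqref{hyp} implies
\begin{align}
\eps\le\log^{-C}n,\quad \eta\le\sqrt{L/k}\le\eps,\quad \rho\le\eps,\quad k/n\le\sqrt{L/n},\quad \log^{2C}n\le k\le n^{2/3}. \label{params}
\end{align}

The notation $x\lesssim y$ means $x\le y\log^{C_1}n$ for an absolute constant $C_1$. The constant $C$ in \eqref{hyp} is chosen after all of these. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every fixed $D$. An event holds \emph{with overwhelming probability} if its complement has negligible probability.

\section{Proof of Theorem \ref{thm:tight}}\label{sec:tight}

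Let $\tau>0$ be small in terms of $\delta$. If $k/n$ is small enough in terms of $\tau$, then
\begin{align}
(1-\tau)c\sqrt n\,|y|\le\|y\|_1\le(1+\tau)c\sqrt n\,|y|\qquad\text{for all }y\in V, \label{dvor}
\end{align}
except with probability exponentially small in $n$ \cite{FLM}. Concentration of the length of a random projection gives $(P_V)_{jj}\le(1+\tau)^2k/n$ for all $j$, except with probability $O(ne^{-c_\delta k})$. Assume both events.

The matrix $P_V/k$ is feasible, and its columns lie in $V$. Hence
\[
\|P_V/k\|_1\le\frac{(1+\tau)c\sqrt n}k\sum_j\sqrt{(P_V)_{jj}}\le(1+\tau)\frac{cn}{\sqrt k}.
\]
This proves (b).

If $Y\succeq0$ has range in $V$, then $Y_{jj}=\<P_Ve_j,Ye_j\>\le(1+\tau)\sqrt{k/n}\,|Ye_j|$. Summing over $j$ and using \eqref{dvor} gives
\begin{align}
\|Y\|_1\ge\frac{1-\tau}{1+\tau}\,\frac{cn}{\sqrt k}\tr Y. \label{nullvalue}
\end{align}
Suppose that the support $S$ of $x_0$ has at most $\tau^2n/4$ elements. For $y\in V$, both $\|y_S\|_1$ and $\|x_0\|_1|y|$ are at most $\sqrt{|S|}\,|y|$. Thus
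\begin{align}
\|y_S\|_1\le\tau\|y\|_1,\qquad \|x_0\|_1|y|\le\tau\|y\|_1. \label{nsp}
\end{align}

A feasible matrix has the form $X=tX_0+x_0y^t+yx_0^t+Y$, where $t\ge0$, $y\in V$, and $Y\succeq0$ has range in $V$. Apply the triangle inequality on the four blocks determined by $S$, and apply \eqref{nsp} to $y$ and to the columns of $Y$. This gives
\[
\|X\|_1\ge t\|x_0\|_1^2+2(1-2\tau)\|x_0\|_1\|y\|_1+(1-4\tau)\|Y\|_1.
\]
Since $1=t+2\<x_0,y\>+\tr Y$, another use of \eqref{nsp} yields
\[
\|X\|_1-\|X_0\|_1\ge2(1-3\tau)\|x_0\|_1\|y\|_1+(1-4\tau)\|Y\|_1-\|x_0\|_1^2\tr Y.
\]
In case (a), \eqref{nullvalue} makes the right side positive unless $y=0$ and $Y=0$. \qed

\section{Proofs of Main Results}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:main}}

We compute the subgradient at one reference matrix and show that it changes predictably nearby. Convexity then locates every minimizer.

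On positive-semidefinite matrices of fixed trace, minimizing $\|Z\|_1$ is equivalent to minimizing
\[
f(Z)=\frac{\sqrt k}{cn}\sum_{i\ne j}|Z_{ij}|.
\]
Let $\psi(t)=\max(-1,\min(1,n^{10}t))$, a Lipschitz version of the sign function. For $Z\in\cW$, put $T=nZ/\sqrt k$. Define $K(Z)_{ij}=\psi(T_{ij})-cT_{ij}$ for $i\ne j$, set $K(Z)_{ii}=0$, and let
\[
\Gamma(Z)=\frac{\sqrt k}{cn}PK(Z)P-P\Diag(Z)P.
\]
The scalar inequality $|t'|\ge|t|+\psi(t)(t'-t)-n^{-10}$ gives
\begin{align}
f(Z')\ge f(Z)+\<Z+\Gamma(Z),Z'-Z\>-n^{-8}\qquad(Z,Z'\in\cW). \label{subgrad}
\end{align}

The reference matrix is $Z_1=P_V+(1+\lambda)X_0$. Lemma \ref{lem:ref} supplies $\lambda$ as in \eqref{lambda}, and shows that
\[
\Gamma(Z_1)=\mu P-\lambda X_0+E,\qquad\|E\|\lesssim\eps\rho,\qquad\|E\|_F\lesssim\rho,
\]
and that $\|P_V+X_0-P\|_F\lesssim\eta$. By changing the scalar $\mu$, we may assume that $\tr E=0$. Set
\[
Z_*=P+\lambda X_0-E.
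\]
This matrix is positive-semidefinite and has the same trace $k+1+\lambda$ as $Z_1$. It satisfies
\begin{align}
Z_*+\Gamma(Z_1)=(1+\mu)P. \label{stationary}
\end{align}

Choose $r$ to be $\rho$ times a fixed power of $\log n$, so that $\|Z_*-Z_1\|_F\le r/2$. Lemma \ref{lem:incr} gives a number $\zeta$ with $\eps r\le\zeta\lesssim\eps r$ such that
\begin{align}
\|\Gamma(Z)-\Gamma(Z_1)\|_F\le\zeta/2 \label{close}
\end{align}
whenever $Z\in\cW$, $\tr Z=\tr Z_1$, and $\|Z-Z_1\|_F\le r$. For large $C$, we have $r\le1/\log n$, as that lemma requires, and $\zeta\le r/2$.

Let $\hat Z=(k+1+\lambda)\hat X$, and suppose that $\|\hat Z-Z_*\|_F\ge2\zeta$. Let $Z$ be the point at distance $\zeta$ from $Z_*$ on the segment toward $\hat Z$. The matrix $Z-Z_*$ is traceless, so \eqref{stationary} and \eqref{close} give
\[
\<Z+\Gamma(Z),Z-Z_*\>=\zeta^2+\<\Gamma(Z)-\Gamma(Z_1),Z-Z_*\>\ge\zeta^2/2.
\]
Now $\hat Z-Z=t(Z-Z_*)$ with $t\ge1$, and $\zeta^2\ge1/n$. Hence \eqref{subgrad} gives $f(\hat Z)>f(Z)$. This contradicts optimality, since $Z/(k+1+\lambda)$ is feasible. Therefore
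\[
\|\hat Z-P-\lambda X_0\|\le\|E\|+2\zeta\lesssim\eps\rho,
\]
which is \eqref{structure}. \qed

\subsection{Proof of Corollary \ref{cor}}

Take $L=\kappa\log^2n$ and $C'=2C+8$. Then \eqref{hyp} holds and $L^4/k^2=o(\kappa^2/k)$. Thus $\lambda$ is at least $\kappa^2/k$ times a positive constant depending on $\delta$. The matrix $P+\lambda X_0$ has leading eigenvector $x_0$ and eigenvalue gap $\lambda$. By \eqref{structure} and the Davis--Kahan theorem,
\[
\min_\pm|\hat x\pm x_0|=O_\delta\Big(\frac{k\log^{C+3}n}{\sqrt{n\kappa}}\Big)=O_\delta\Big(\frac1{\log n}\Big).
\]

For the last claim, use \eqref{nsp} with $\tau=1/10$, and choose the sign of $\hat x$ so that $\beta=\<x_0,\hat x\>\ge1/2$. A feasible point $x=tx_0+y$ of \eqref{lp}, with $y\in V$, has $|t|\beta\ge1-|y|$. Hence
\[
\|x\|_1\ge|t|\,\|x_0\|_1+(1-2\tau)\|y\|_1\ge\|x_0\|_1/\beta+(1-4\tau)\|y\|_1.
\]
The unique solution is therefore $x_0/\beta$. \qed

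\section{Technical Lemmas}\label{sec:lemmas}

We assume \eqref{hyp} throughout and use \eqref{params} without comment. We need two standard results.

First, the singular values of an $N\times d$ standard Gaussian matrix, with $N\ge d$, lie within $\sqrt d+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ \cite{V}.

Second, we use the matrix Freedman inequality \cite{T}. Let $Y_j$ be $d_1\times d_2$ martingale differences with $\|Y_j\|\le R$, and let $\E_j$ denote expectation given the past. Then
\begin{align}
\Pr\Big\{\Big\|\sum Y_j\Big\|\ge t,\ \Big\|\sum\E_jY_jY_j^t\Big\|\le v,\ \Big\|\sum\E_jY_j^tY_j\Big\|\le v\Big\}\le(d_1+d_2)e^{-t^2/(2v+2Rt/3)}. \label{freedman}
\end{align}
In dimensions polynomial in $n$, this gives a bound $\lesssim\sqrt v+R$ with overwhelming probability. Applied to vectorized matrices, it also bounds the Frobenius norm. When the summands are functions of single Gaussian rows, we first truncate to $|\sigma_i-1|\le\log n/\sqrt k$. The effect on probabilities and expectations is negligible.

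\subsection{Properties of the Gaussian basis}

Fix three disjoint sets of $\lfloor k/3\rfloor$ coordinates in $\{1,\dots,k\}$, which we call \emph{blocks}. Let $q$ be the largest even integer not exceeding $k/\log^3n$.

\begin{lemma}\label{lem:gauss}
The following hold with overwhelming probability.
\begin{enumerate}
\item[(a)] $\|B^tB/n-I\|\lesssim\eta$, $|\sigma_i-1|\lesssim k^{-1/2}$, and $|\<g_i,g_j\>|\lesssim\sqrt k$ for $i\ne j$.
\item[(b)] $|n(P_V)_{ii}/|g_i|^2-1|\lesssim\sqrt{L/n}$, and $|n(P_V)_{ij}-\<g_i,g_j\>|\lesssim\eta\sqrt k$ for $i\ne j$.
\item[(c)] For every $v\in\R^{k+1}$, at most $k$ indices satisfy $|\<g_i,v\>|>|v|\log n$. Also, $\sum_{i\in Q}\<b_i,v\>^2\lesssim kL|v|^2$ whenever $|Q|\le k$.
\item[(d)] $\sum_i|Ab_i|^3\lesssim n\sqrt L\,\|A\|_F^3$ for every matrix $A$ with $k+1$ columns.
\item[(e)] If $\Pi$ projects onto a block and $\omega\in\R^n$ has at most $q$ nonzero entries, then $|\Pi G^t\omega|\ge\frac12\sqrt k\,|\omega|$ and $|G^t\omega|\le2\sqrt k\,|\omega|$.
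\item[(f)] $\|(GG^t/k)^{\circ3}\|\lesssim nL/k^2$, and $\sum_i(g_i^tAg_i-\tr A)^2\lesssim nL\|A\|_F^2$ for every $k\times k$ matrix $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian tails, the singular value bound and union bounds give (a) and (e). They also give $\|G_Q\|^2=O(k+|Q|\log n)$ for all row sets $Q$. Applied to $Q=\{i:|\<g_i,v\>|>|v|\log n\}$, this forces $|Q|=O(k/\log^2n)$. Together with $\xi_i^2\le L$, it proves (c).

For a unit vector $v$, splitting the indices in the same way gives $\sum_i|\<g_i,v\>|^3\lesssim n+k^{3/2}\le2n$. Moreover $\sum_i|\xi_i|^3\le n\sqrt L$. This proves (d) for rank-one $A$. The general case follows by diagonalizing $A^tA$ and applying Jensen's inequality.

For (b), the ratio $(P_V)_{ii}/(1-(P_V)_{ii})$ equals $g_i^t(\sum_{l\ne i}g_lg_l^t)^{-1}g_i$. This is $|g_i|^2$ divided by a chi-squared variable with $n-k$ degrees of freedom, which gives the first estimate. For the second, let $H=(\sum_{l\ne i,j}g_lg_l^t)^{-1}$. The Woodbury identity gives $(P_V)_{ij}=(1+O(k/n))g_i^tHg_j$. The matrix $H$ is independent of $g_i,g_j$, and $\|nH-I\|\lesssim\eta$. Hence $|g_i^t(nH-I)g_j|\lesssim\eta\sqrt k$.

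For independent vectors with $|y_i|^2\le R$, \eqref{freedman} gives $\|\sum y_iy_i^t\|\lesssim\|\sum\E y_iy_i^t\|+R$. Apply this to $g_i^{\otimes3}/k^{3/2}$ and to the vectorization of $g_ig_i^t-I$. By Wick's formula, their second-moment matrices have norms $O(k^{-2})$ and at most $2$. Their squared lengths are $O(1)$ and $O(k^2)$. Since $k^2\le nL$, this proves (f).
\end{proof}

\subsection{The subgradient at the reference matrix}

\begin{lemma}\label{lem:ref}
There are deterministic numbers $\lambda$ and $\mu$, with $\lambda$ as in \eqref{lambda}, such that the following holds with probability $1-O(n^{-8})$. For $Z_1=P_V+(1+\lambda)X_0$, the matrix $E=\Gamma(Z_1)-\mu P+\lambda X_0$ satisfies
\begin{align}
\|E\|\lesssim\eps\rho,\qquad\|E\|_F\lesssim\rho. \label{admissible}
\end{align}
Moreover, $\|P_V+X_0-P\|_F\lesssim\eta$.
\end{lemma}

\begin{proof}
Call an error \emph{admissible} if it satisfies the bounds in \eqref{admissible}. A matrix of rank at most $k+1$ is admissible if its operator norm is $\lesssim\sqrt{L/n}$, or if its Frobenius norm is $\lesssim\eps\eta$.

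\emph{Step 1: the constants.} Let $F(t)=\sgn t-ct$, and let $z$ be standard normal. Define
\begin{align*}
\alpha(h,\sigma)&=\E F(h+\sigma z)=\erf\big(h/(\sqrt2\sigma)\big)-ch,\\
\gamma(h,\sigma)&=\sigma^{-1}\E[zF(h+\sigma z)]=c\big(\sigma^{-1}e^{-h^2/(2\sigma^2)}-1\big).
\end{align*}
For $a\in[1/2,2]$, put $h_{ij}=a\xi_i\xi_j/\sqrt k$. Then
\begin{align}
|h_{ij}|\le2\eps,\qquad\sum_ih_{ij}^2\le4n\xi_j^2/k\le4nL/k. \label{shifts}
\end{align}
Set
\[
\nu(a)=\frac{\sqrt k}{cn^2}\sum_{i\ne j}\xi_i\xi_j\,\E\alpha(h_{ij},\sigma_1),\qquad
\mu(a)=\frac1{cn^2}\sum_{i\ne j}\E[\sigma_1^2\gamma(h_{ij},\sigma_1)].
\]
For fixed $p$ we have $\E\sigma_1^p=1+p(p-2)/(4k)+O(k^{-2})$. Taylor expansion in $h$ gives
\[
\nu(a)=\frac{3a}{4k}-\frac{a^3\kappa^2}{6k}+O(\eps^4),\qquad\mu(a)=-\frac{1+2a^2}{4k}+O(\eps^4).
\]
Here we used $\kappa\le L$ and $\sum\xi_i^6\le nL^2$. The omitted terms with $i=j$ contribute $O(L^3/(nk))=O(\eps^4)$.

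Both functions are continuous and $O(\eps^2)$. Hence $a=1+\mu(a)-\nu(a)$ has a solution $a=1+O(\eps^2)$. Fix it, and write $\lambda=a-1$, $\mu=\mu(a)$ and $\nu=\nu(a)$. Then $\lambda=\mu-\nu$ satisfies \eqref{lambda}.

\emph{Step 2: revealing an orthogonal basis row by row.} Let $U=G(G^tG/n)^{-1/2}$, with rows $u_i$. Let $\tilde B=(\xi,U)$, with rows $\tilde b_i$. At $Z_1$ we have
\[
T_{ij}=h_{ij}+\<u_i,u_j\>/\sqrt k.
\]
Given $u_i$ with $|u_i|^2\in[k/2,2k]$, this variable has bounded density for $j\ne i$. Thus, except with probability $O(n^{-8})$, the off-diagonal entries of $K=K(Z_1)$ equal $F(T_{ij})$. We work with these entries from now on. We will show that
\begin{align}
\frac{\sqrt k}{cn^2}\tilde B^tK\tilde B=\diag(\nu,\mu I_k)+\text{an admissible error}. \label{goal}
\end{align}

The left side is a sum over pairs of rows. Divide the rows into four nearly equal parts. The sum over all pairs equals the sum over the six unions of two parts, minus twice the sum over the four single parts. It is therefore enough to evaluate the sum within one set of $n'\le n/2+2$ rows, which we list first. That sum is
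\[
\sum_{j\le n'}\phi_j\tilde b_j^t\ \text{ plus its transpose},\qquad\text{where }\phi_j=\sum_{i<j}K_{ij}\tilde b_i.
\]

Let $\E_j$ denote expectation given $u_1,\dots,u_{j-1}$. Put $N=n-j+1$ and $\Sigma_j=(nI-\sum_{i<j}u_iu_i^t)/N$. By rotation invariance, $u_j$ is conditionally distributed as $\Sigma_j^{1/2}y$. Here $y$ consists of $k$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\R^N$. Therefore
\[
T_{ij}=h_{ij}+\sigma_{ij}\<\theta_i,y\>,\qquad\sigma_{ij}^2=u_i^t\Sigma_ju_i/k,\qquad\theta_i=\Sigma_j^{1/2}u_i/(\sqrt k\,\sigma_{ij}).
\]
Let $\Theta$ be the Gram matrix of the unit vectors $\theta_i$, $i<j$. With overwhelming probability, for all $j\le n'$,
\begin{gather}
\|\Sigma_j-I\|\lesssim\eta,\qquad|\sigma_{ij}-1|\lesssim\sqrt{L/k},\qquad|\Theta_{il}|\le1/2\quad(i\ne l), \label{past1}\\
\|\Theta^{\circ m}\|\lesssim n/k\quad(m=1,2),\qquad\|\Theta^{\circ m}\|\lesssim nL/k^2\quad(m\ge3). \label{past2}
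\end{gather}
Indeed, \eqref{past1} follows from Lemma \ref{lem:gauss}(a) and the singular value bound for the last $N$ rows of $G$. For \eqref{past2}, use $U\Sigma_jU^t\preceq2GG^t$, Lemma \ref{lem:gauss}(a) and (f), and the Schur product theorem. That theorem shows that entrywise powers preserve the order of positive-semidefinite matrices, and that $\|\Theta^{\circ m}\|$ is nonincreasing in $m$. Conditions \eqref{past1} and \eqref{past2} depend only on earlier rows, so we stop the martingale below if one of them fails.

\emph{Step 3: the martingale part.} Let $\alpha_{ij}=\alpha(h_{ij},\sigma_{ij})$, so that $|\alpha_{ij}|\lesssim\eps|h_{ij}|$. We claim that, for weights $w_i$ determined by the past,
\begin{align}
\E_j\Big(\sum_{i<j}w_iK_{ij}\Big)^2\lesssim\Big(\sum_{i<j}w_i\alpha_{ij}\Big)^2+\frac nk\sum_{i<j}w_i^2\Big(h_{ij}^2+\frac Lk\Big). \label{variance}
\end{align}

First replace $y$ by a standard Gaussian $g$. Expand $F(h_{ij}+\sigma_{ij}z)$ in orthonormal Hermite polynomials, with coefficients $a_{im}$. Then
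\[
a_{i0}=\alpha_{ij},\qquad|a_{i1}|+|a_{i2}|\lesssim|h_{ij}|+\sqrt{L/k},\qquad\sum_{m\ge3}a_{im}^2\le1.
\]
The second moment equals $\sum_m\sum_{i,l}w_iw_la_{im}a_{lm}\Theta_{il}^m$, so \eqref{past2} gives the claimed bound.

To return to $y$, couple it as $y=g/\varpi$, where $|\varpi-1|\le\log n/\sqrt n$ with overwhelming probability. The complementary event contributes negligibly. The change in the linear part of $F$ has second moment $\lesssim|w|^2/k$. The $i$th sign can change only if $|h_{ij}+\sigma_{ij}\<\theta_i,g\>|\le n^{-1/2}$. Each such event has probability $O(n^{-1/2})$, and by \eqref{past1} each pair has probability $O(n^{-1})$. The sign changes therefore contribute $O(|w|^2)$. Since $nL/k^2\ge1$, this proves \eqref{variance}.

Apply \eqref{variance} with $w_i=\<\tilde b_i,v\>$, first for one unit vector $v$ and then summing over a basis. Using \eqref{shifts}, $\|\tilde B\|^2\le2n$ and $|\tilde b_i|^2=O(k)$, we obtain
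\[
\|\E_j\phi_j\phi_j^t\|\lesssim n^2L\eps^2/k,\qquad\E_j|\phi_j|^2\lesssim n^2L/k.
\]
Truncate $\phi_j\tilde b_j^t$ to the event $|u_j|^2\le2k$, which has overwhelming conditional probability. On that event $\sum_{i<j}K_{ij}^2=O(n)$, so $|\phi_j|=O(n)$ and $\|\phi_j\tilde b_j^t\|_F=O(n\sqrt k)$. For each fixed unit vector $v$, we also have $\<\tilde b_j,v\>^2\lesssim L$ with overwhelming conditional probability.

The two variance parameters in \eqref{freedman} are thus $\lesssim n^3L\eps^2$ and $\lesssim n^3L^2/k=n^3\eps^2$. For the vectorized martingale, the variance parameter is $\lesssim n^3L$. It follows that
\[
\frac{\sqrt k}{cn^2}\sum_j\big(\phi_j\tilde b_j^t-\E_j\phi_j\tilde b_j^t\big)
\]
has operator norm $\lesssim\eps\rho+k/n$ and Frobenius norm $\lesssim\rho+k/n$. It is admissible.

\emph{Step 4: the conditional means.} The density of $\<\theta_i,y\>$ differs from the standard normal density by $O(1/n)$ in $L^1$ with weight $1+|t|$. Together with rotation invariance, this gives
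\begin{align}
\E_j\phi_j\tilde b_j^t=\sum_{i<j}\tilde b_i\Big(\xi_j\big[\alpha_{ij}+O(1/n)\big],\ \big[\gamma(h_{ij},\sigma_{ij})+O(1/n)\big]u_i^t\Sigma_j/\sqrt k\Big). \label{drift}
\end{align}
We sum over $j$, multiply by $\sqrt k/(cn^2)$, and make two replacements. Their errors are bounded using
\[
\Big|\sum_iw_i\tilde b_i\Big|\le\sqrt{2n}\,|w|,\qquad\Big\|\sum_iw_i\tilde b_iu_i^t\Big\|\le2n\max_i|w_i|.
\]

First we replace $\sigma_{ij}$ by $\sigma_i$ and drop the $O(1/n)$ terms. We have
\[
\sigma_{ij}^2=\frac{n^2}{kN}\sum_{l\ge j}(P_V)_{il}^2.
\]
The vector $((P_V)_{il})_{l\ne i}$ is rotation invariant and has squared length $(P_V)_{ii}(1-(P_V)_{ii})$. Concentration on the sphere and Lemma \ref{lem:gauss}(b) give $|\sigma_{ij}-\sigma_i|\lesssim\sqrt{L/n}$. Near $\sigma=1$ we have $\partial_\sigma\alpha=O(|h|)$ and $\partial_\sigma\gamma=O(1)$. By \eqref{shifts}, the total error has operator norm $\lesssim\sqrt{L/n}$.

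The coefficients now satisfy
\[
|\alpha(h_{ij},\sigma_i)|\lesssim\eps|h_{ij}|,\qquad|\gamma(h_{ij},\sigma_i)|\lesssim k^{-1/2}+\xi_i^2\xi_j^2/k.
\]
Second we replace $\tilde b_i,u_i,\Sigma_j$ by $b_i,g_i,I$. For each $j$, this multiplies the sum over $i$ by matrices within $\lesssim\eta$ of the identity. The total error has length $\lesssim\eps\eta$ in column $0$. In the other columns it has operator norm $\lesssim\eta(k^{-1/2}+L/k)\lesssim n^{-1/2}$.

What remains is a sum of independent matrices $\sum_ib_i(p_i,p_i'g_i^t)$. Here $p_i$ and $p_i'$ are functions of $\sigma_i$, with $|p_i|\lesssim\eps|\xi_i|/n$ and $|p_i'|\lesssim1/(n\sqrt k)$. By \eqref{freedman}, the sum deviates from its mean by $\lesssim\eps\eta$ in column $0$, and by $\lesssim n^{-1/2}$ in the other columns. All these errors are admissible.

By rotation invariance of $g_i$, the mean contributed by the pair $(i,j)$ is
\[
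\frac{\sqrt k}{cn^2}\diag\Big(\xi_i\xi_j\E\alpha(h_{ij},\sigma_1),\ k^{-1/2}\E[\sigma_1^2\gamma(h_{ij},\sigma_1)]I_k\Big).
\]
This expression is symmetric in $i$ and $j$. Adding transposes and combining the ten row sets proves \eqref{goal}.

\emph{Step 5: returning to $W$.} The only nonzero entries of $\tilde B^t\tilde B/n-I$ are those of $U^t\xi/n$ and its transpose. That vector has length $|P_Vx_0|\lesssim\eta$. Hence $\tilde B/\sqrt n$ is within $\lesssim\eta$ of an orthonormal basis of $W$ in Frobenius norm, and $\|P_V+X_0-P\|_F\lesssim\eta$.

Since $|\mu|+|\nu|=O(\eps^2)$, changing to that basis in \eqref{goal} creates an admissible error. Finally, $\|\Diag(Z_1)\|=O(k/n)$, so $P\Diag(Z_1)P$ is admissible too.
\end{proof}

\subsection{Increments of the subgradient}

Fix an even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Let $\varphi$ be its dilate of integral one whose Fourier transform equals $1$ on $[-\log n,\log n]$. Write
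\[
\psi(t)-ct=\ell(t)+\chi(t),\qquad\ell(t)=(\psi*\varphi)(t)-ct,\qquad\chi=\psi-\psi*\varphi.
\]
The function $\ell'$ is even, and $|\ell'|+|\ell''|\lesssim1$. The function $\chi$ is $O(n^{10})$-Lipschitz and satisfies
\begin{align}
\|\chi\|_{L^\infty}+\|\chi\|_{L^1}+\|\chi'\|_{L^1}=O(1),\qquad\hat\chi(\omega)=0\ \text{ for }|\omega|\le\log n. \label{chi}
\end{align}

\begin{lemma}\label{lem:incr}
Fix $r\in[\rho,1/\log n]$. With overwhelming probability,
\[
\|\Gamma(Z_1+\Delta)-\Gamma(Z_1)\|_F\lesssim\eps r
\]
for all $\Delta\in\cW$ with $\tr\Delta=0$ and $\|\Delta\|_F\le r$.
\end{lemma}

\begin{proof}
The diagonal term contributes at most $\max_i\sqrt{P_{ii}}\,\|\Delta\|_F\lesssim\eta r$.

For the other term, write $\Delta=BAB^t/n$, where $\|A\|_F\le2r$. Also $Z_1=BM_1B^t/n$, where $M_1=\diag(a,(G^tG/n)^{-1})$. Let $A'$ be symmetric with $\|A'\|_F\le1$, and put $w_{ij}=b_i^tAb_j$ and $w'_{ij}=b_i^tA'b_j$. With $T=nZ_1/\sqrt k$, it suffices to show that
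\begin{align}
\frac{\sqrt k}{n^2}\Big|\sum_{i\ne j}w'_{ij}\big[\Phi(T_{ij}+w_{ij}/\sqrt k)-\Phi(T_{ij})\big]\Big|\lesssim\eps r\qquad\text{for }\Phi=\ell\text{ and }\Phi=\chi. \label{incr}
\end{align}

\emph{Low frequencies.} By Lemma \ref{lem:gauss}(b), $|T_{ij}-\<g_i,g_j\>/\sqrt k|\lesssim\eps$. Parts (a) and (d), with H\"older's inequality, give
\[
\sum_{i,j}|w_{ij}w'_{ij}|\lesssim n^2r,\qquad\sum_{i,j}w_{ij}^2|w'_{ij}|\lesssim n^2Lr^2.
\]
By Taylor's theorem, up to an error $\lesssim\eps r$ the expression in \eqref{incr} is the absolute value of
\[
\frac1{n^2}\sum_j(A'b_j)^tS_j(Ab_j),\qquad S_j=\sum_{i\ne j}\ell'\big(\<g_i,g_j\>/\sqrt k\big)b_ib_i^t.
\]

Condition on $g_j$. Fourier inversion gives $\E\ell'(\sigma_jz)=c(\sigma_j^{-1}-1)+O(n^{-10})$, whose size is $\lesssim k^{-1/2}$. By evenness of $\ell'$ and rotation invariance, the mean of $S_j$ is $\beta_jg_jg_j^t/|g_j|^2$ plus a matrix of norm $\lesssim n/\sqrt k$, where $|\beta_j|\lesssim n$. By \eqref{freedman}, the deviation from the mean has norm $\lesssim\sqrt{nk}\le n\eps$.

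Everything except the rank-one terms therefore contributes $\lesssim\eps r$. By the Cauchy--Schwarz inequality, the rank-one terms contribute
\begin{align}
\lesssim\Big(\frac1{nk}\sum_j\<g_j,Ab_j\>^2\Big)^{1/2}. \label{radial}
\end{align}
Let $\bar A$ be the lower-right $k\times k$ block of $A$. The three sequences $\<g_j,Ab_j\>$, $w_{jj}$ and $g_j^t\bar Ag_j$ differ by $O(r\sqrt{nL})$ in Euclidean norm, because $|\xi_j|\le\sqrt L$. Since $\sum_jw_{jj}=n\tr\Delta=0$, Lemma \ref{lem:gauss}(f) gives
\[
\sum_jw_{jj}^2\le\sum_j(w_{jj}-\tr\bar A)^2\lesssim nLr^2.
\]
Thus \eqref{radial} is $\lesssim r\sqrt{L/k}\le\eps r$.

\emph{High frequencies.} Partition $\{0,\dots,k\}$ into three sets, each containing one block, and split the columns of $A$ and $A'$ accordingly. Add the three pieces of $A$ to $M_1$ one at a time. This writes the sum over $i<j$ in \eqref{incr} as nine sums. In each one, the pieces of $A$ and $A'$ both vanish on at least one common block of columns.

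Lemma \ref{lem:high} applies to each sum, and bounds the expression in \eqref{incr} by $\lesssim k^{5/4}\sqrt{Lr}/n$. The square of the ratio of this quantity to $\eps r$ is
\[
\frac{k^{7/2}}{n^2Lr}\le\Big(\frac{k^2}{nL}\Big)^{3/2}\le1. \qedhere
\]
\end{proof}

\subsection{The high-frequency estimate}

The matrices in the last lemma need not be symmetric.

\begin{lemma}\label{lem:high}
Fix $r\in[\rho,1/\log n]$, and let $\Pi$ project onto a block. With overwhelming probability,
\[
\Big|\sum_{i<j}b_i^tA'b_j\Big[\chi\Big(\frac{b_i^t(M+A)b_j}{\sqrt k}\Big)-\chi\Big(\frac{b_i^tMb_j}{\sqrt k}\Big)\Big]\Big|\lesssim k\sqrt{\cV},\qquad\cV=\frac{n^2Lr}{\sqrt k},
\]
for all matrices with $\|M-\diag(a,I_k)\|\le1/20$, $\|A\|_F\le2r$, $\|A'\|_F\le1$, and $A\Pi=A'\Pi=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a uniform bound for one row.} Define $\cV(v,d)=|v|^2(n\sqrt L\,|d|+kL)$. We claim that, with overwhelming probability,
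\begin{align}
\Big|\sum_{i\in J}\<b_i,v\>\big[\chi(\<b_i,\theta+d\>)-\chi(\<b_i,\theta\>)\big]\Big|\lesssim\sqrt{k\cV(v,d)}. \label{row}
\end{align}
The claim covers all intervals $J$, all $v$, all $|d|\le1/4$, and all $|\theta|\le2$ whose last $k$ coordinates have length at least $1/2$.

Fix these parameters, with $|v|=1$. The summands are independent. Each has negligible mean, by \eqref{chi} and the decay of the Gaussian characteristic function and its derivative. Discard the summands with $|\<g_i,v\>|>\log n$. This changes the means negligibly. On the event of Lemma \ref{lem:gauss}(c), the discarded summands total $\lesssim k\sqrt L$, for all parameters at once.

The remaining summands have size $\lesssim\sqrt L$. Outside a negligible event, $|\<b_i,d\>|\le D_i:=(|\xi_i|+\log n)|d|$. The bracket in \eqref{row} is then at most $\int_{-D_i}^{D_i}|\chi'(\<b_i,\theta\>+t)|\,dt$ in absolute value. This integral has expectation $O(D_i)$, because $\<b_i,\theta\>$ has bounded density. The bracket is also bounded, so the total variance is $\lesssim n\sqrt L\,|d|+1$.

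Bernstein's inequality gives the required bound for the remaining summands, with failure probability $e^{-k\log^2n}$. An $n^{-100}$-net of the parameters has $e^{O(k\log n)}$ points. A union bound and the Lipschitz property of $\chi$ prove \eqref{row}.

\emph{Step 2: removing a few rows.} Fix $M,A,A'$, and put
\[
v_j=A'b_j,\qquad d_j=Ab_j/\sqrt k,\qquad\cV_j=\cV(v_j,d_j).
\]
Lemma \ref{lem:gauss}(a) and (d), with H\"older's inequality, give
\begin{align}
\sum_j\cV_j\lesssim n^2Lr/\sqrt k+nkL\le2\cV. \label{totalvar}
\end{align}
The same bound holds with $A$ and $A'$ transposed.

Let $e=\Pi M^te_0$, where $e_0$ is the basis vector of coordinate $0$. Call $i$ \emph{exceptional} if $|\<g_i,e\>|>|e|\log n$. There are at most $k$ exceptional indices. For each of them, apply \eqref{row} to the sum over $j>i$, using the transposed matrices. By Cauchy--Schwarz and \eqref{totalvar}, these sums total $\lesssim k\sqrt{\cV}$.

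Let $Y_j$ be the sum of the remaining terms with second index $j$. By \eqref{row} and Lemma \ref{lem:gauss}(c),
\begin{align}
|Y_j|\le\Lambda\sqrt{k\cV_j}, \label{sup}
\end{align}
where $\Lambda$ is a fixed power of $\log n$. All estimates in this step hold on a single event that does not depend on $M,A,A'$.

\emph{Step 3: moments of order at most $q$.} Condition on the rows before $j$, and on all coordinates of all rows outside the block. Assume that the rows before $j$ satisfy Lemma \ref{lem:gauss}(c)--(e). Since $A\Pi=A'\Pi=0$, the vectors $v_j$ and $d_j$ are now fixed. We can write
\[
Y_j=\sum_if_i(t_i),\qquad t_i=b_i^tMb_j/\sqrt k,\qquad f_i(t)=\<b_i,v_j\>\big[\chi(t+\<b_i,d_j\>)-\chi(t)\big],
\]
where $i$ runs over the nonexceptional indices below $j$.

The $t_i$ are jointly Gaussian, and their covariance is the Gram matrix of the vectors $\Pi M^tb_i/\sqrt k$. Let $\omega$ be supported on at most $q$ of these indices. Projecting onto $e^\perp$ removes the contribution of $\xi$. Lemma \ref{lem:gauss}(e) then gives
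\[
\frac1{\sqrt k}\Big|\sum_i\omega_i\Pi M^tb_i\Big|\ge\Big(\frac12-\frac2{20}-\sqrt{q/k}\,\log n\Big)|\omega|\ge\frac{|\omega|}4.
\]
Thus, for a set $Q$ of at most $q$ indices and integers $m_i\ge1$, Fourier inversion of the joint density gives
\begin{align}
\Big|\E\prod_{i\in Q}f_i(t_i)^{m_i}\Big|\le\prod_{i\in Q}\frac1{2\pi}\int_\R\big|\widehat{f_i^{m_i}}(\omega)\big|e^{-\omega^2/32}\,d\omega. \label{factor}
\end{align}

Write $w_i=|\<b_i,v_j\>|$ and $p_i=\frac14\min(1,|\<b_i,d_j\>|)$. By \eqref{chi}, $\|f_i\|_{L^\infty}=O(w_i)$ and $\|f_i\|_{L^1}=O(w_ip_i)$. A factor in \eqref{factor} with $m_i\ge2$ is therefore at most $(C_2w_i)^{m_i}p_i$, for an absolute constant $C_2$. A factor with $m_i=1$ is at most $n^{-10}w_i$, because $\hat f_i$ vanishes on $[-\log n,\log n]$.

Let $\beta_i$ be independent Bernoulli variables with means $p_i$. For $m\ge2$ we have $\E(\beta_i-p_i)^m\ge\frac12(3/4)^mp_i$. Hence, for a large absolute constant $C_3$, each factor in \eqref{factor} is at most the corresponding moment of
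\[
R_i=C_3w_i(\beta_i-p_i)+n^{-10}w_i.
\]
Expanding the powers shows that $\E Y_j^m\le\E(\sum_iR_i)^m$ for even $m\le q$.

Apply Hoeffding's inequality to the indices with $|\<g_i,v_j\>|>|v_j|\log n$, and Bernstein's inequality to the others. For the first group, Lemma \ref{lem:gauss}(c) gives $\sum w_i^2\lesssim kL|v_j|^2$. For the second, $w_i\lesssim\sqrt L\,|v_j|$, and Lemma \ref{lem:gauss}(d) gives $\sum w_i^2p_i\lesssim n\sqrt L\,|v_j|^2|d_j|$. After enlarging $\Lambda$, we conclude that
\begin{align}
(\E Y_j^m)^{1/m}\le\Lambda\sqrt{m\cV_j}\quad(m\le q\text{ even}),\qquad|\E Y_j|\le n^{-8}\sqrt{\cV_j}. \label{moments}
\end{align}

\emph{Step 4: summing over rows.} Let $\tilde Y_j=Y_j$ if \eqref{sup} holds and the earlier rows satisfy Lemma \ref{lem:gauss}(c)--(e). Otherwise let $\tilde Y_j=0$. Use \eqref{moments} for $m\le q$, and use \eqref{sup} for $m>q$. Since $k/q\lesssim1$, the variable $\tilde Y_j$ is conditionally subgaussian with parameter $\lesssim\sqrt{\cV_j}$.

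By the moment bound of order $q$, the truncation changes the conditional mean by at most $\Lambda\sqrt{k\cV_j}\,(q/k)^{q/2}$. The conditional mean of $\tilde Y_j$ is therefore $O(n^{-8}\sqrt{\cV_j})$.

Each $\cV_j$ is determined by the conditioning. The exponential supermartingale bound now shows that, for a suitable power $\Lambda'$ of $\log n$,
\[
\Pr\Big\{\Big|\sum_j\tilde Y_j\Big|>\Lambda'k\sqrt{\cV}\ \text{ and \eqref{totalvar} holds}\Big\}\le e^{-k^2\log^2n}.
\]
The permitted triples $(M,A,A')$ have an $n^{-100}$-net of size $e^{O(k^2\log n)}$. Take a union bound over this net, and intersect with the events of Lemma \ref{lem:gauss} and Step 1. On the resulting event, $\tilde Y_j=Y_j$ for all $j$ at every net point. With Step 2, this proves the estimate on the net. The Lipschitz property of $\chi$ extends it to all permitted triples.
\end{proof}

\end{document}
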